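# On worst-case optimal short recurrences for non-Hermitian linear systems with field of values in a known convex set

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The classical rates of successive overrelaxation (SOR) and of Chebyshev acceleration are given by an ellipse that encloses a prescribed set. We show that, when products with both the Hermitian and the skew-Hermitian part are available, the optimal rate is given by an inscribed ellipse. Let $E$ be a known compact convex set, not a single point, that excludes the origin. Let $\rho$ be the largest Chebyshev convergence factor of an ellipse contained in $E$. We construct an iteration that multiplies the Euclidean error by at most $2\rho^k/(1+\rho^{2k})$ in $k$ steps, for every matrix with field of values in $E$. It has at most five auxiliary vectors, uses one product with each part per step, and needs no inner products or linear solves. As the order $n$ grows, no deterministic or randomized algorithm with as many rounds of products, and $o(n)$ products in all, can guarantee a factor below $\rho^k$, even for normal matrices. Unless $E$ is an ellipse or a segment, $\rho$ is smaller than the worst-case factor per step of full GMRES, which uses one product per step. Moreover, $\rho=\sigma/(1+\sqrt{1-\sigma^2})$, where $\sigma$ is the best Richardson contraction factor for the class. For two-cyclic systems with $E$ symmetric about $1$, an SOR form has factor $\rho^2$ per sweep.

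KEY WORDS: non-Hermitian matrix; field of values; normal dilation; splitting iteration; successive overrelaxation; short recurrence; lower bound

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

and write

$$A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*)$$

We assume that the field of values $W(A)=\{x^*Ax:\|x\|=1\}$ lies in a known set $E$. Throughout, **$E\subset\mathbb C$ is compact and convex, has more than one point, and does not contain $0$**. Such a set exists exactly when a scalar multiple of $A$ is positive definite. Norms are Euclidean, arithmetic is exact, $\imath$ is the imaginary unit, and $x_*=A^{-1}b$.

Bai *et al.* [1] introduced the Hermitian/skew-Hermitian splitting (HSS) iteration, which has a bound of conjugate gradient type at the price of two shifted solves per step. In [2] they passed to normal/skew-Hermitian splitting (NSS) and accelerated it by SOR, seeking a method that competes with GMRES in very little storage. Behind that work is a basic question. How fast can (1) be solved by working with $H$ and $S$, and can a short recurrence attain that speed?

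To describe what is known, let $\Phi_E$ map the complement of $E$ conformally onto $\{|\zeta|>1\}$ with $\Phi_E(\infty)=\infty$, and put

$$g(E)=1/|\Phi_E(0)|$$

By an *ellipse* we mean a filled ellipse or a non-trivial segment. For an ellipse $\mathscr E$, the number $g(\mathscr E)$ is the convergence factor of the Chebyshev iteration. The SOR and Chebyshev theories [3–5], on which [2] relies, minimize it over enclosing ellipses. Longer stationary recurrences fit other special shapes [6].

Full GMRES has worst-case factor $g(E)$. Its relative residual after $k$ steps is at most $3g(E)^k$ whenever $W(A)\subset E$ [7, 8]. Its worst case over normal matrices is at least $g(E)^k$, by [9] and the Bernstein–Walsh inequality. Its storage grows with $k$, in general even for normal matrices [10]. Chen *et al.* [11] extend such polynomial lower bounds, up to a constant in the number of products, to all algorithms that use $A$ alone.

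Less is known when $A^*$ is available too. Dereziński *et al.* [12] show that conjugate gradients on the normal equations has the optimal order when only the condition number is given. Other methods that use $A^*$, or $H$ and $S$ separately, appear in [13–15]. We know of no determination of the optimal rate for a general convex $E$.

In this paper we prove that this rate is

$$\rho(E)=\max\{g(\mathscr E):\ \mathscr E\text{ is an ellipse and }\mathscr E\subset E\} \tag{2}$$

Call a group of simultaneous products with $A$ and $A^*$ a *round*. The best relative error that can be guaranteed after $k-1$ rounds, in large dimension and with $o(n)$ products, lies between

$$\rho(E)^k\qquad\text{and}\qquad \frac{2\rho(E)^k}{1+\rho(E)^{2k}}$$

The upper bound holds for all $A$ with $W(A)\subset E$ and is achieved with five auxiliary vectors. The lower bound holds for all randomized algorithms, already on normal matrices.

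We also relate $\rho(E)$ to the best contraction factor of Richardson's iteration on the class,

$$\sigma(E)=\inf_{\tau\in\mathbb C}\ \sup_{W(A)\subset E}\|I-\tau A\| \tag{3}$$

where matrices of all orders are admitted. For every $E$,

$$\rho(E)=\frac{\sigma(E)}{1+\sqrt{1-\sigma(E)^2}}$$

Thus the square-root acceleration familiar from Hermitian problems holds, with the same formula, for every convex class, and it cannot be improved.

Several ingredients have earlier sources. The normal dilation below is Naimark's construction, used for triangular fields of values by Mirman [16]. With constant parameters and a given dilation, our iteration is essentially the Eyre–Milton scheme for composite materials [17]. The duality step is in the spirit of Rantzer and Megretski [18]. Formula (2) was suggested by the extremal ellipses of pluripotential theory [19]. The lower bound combines the classical propagation idea for Krylov information [20] with the Haar conditioning used, for instance, in [21]. Our contributions are the optimal dilation for every convex set, the finite-step bound, and the exact match with the lower bound.

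Section 2 defines and analyses the iteration, and Section 3 determines its optimal parameters. Section 4 proves the lower bound. Section 5 gives the SOR form, Section 6 works out two examples, and Section 7 states the limits of the results.

## 2. THE DILATED NSS ITERATION

A *partition of $E$ with radius* $\sigma\in(0,1)$ consists of real affine functions $p_1,\dots,p_s$ on $\mathbb C=\mathbb R^2$, nodes $z_1,\dots,z_s\in\mathbb C$ with $|1-z_i|\leqslant\sigma$, and a number $\tau\in\mathbb C$, such that

$$p_i(\lambda)\geqslant0,\qquad \sum_i p_i(\lambda)=1,\qquad \sum_i z_ip_i(\lambda)=\tau\lambda\qquad\forall\lambda\in E \tag{4}$$

For a triangle one may use the barycentric coordinates, with the scaled vertices as nodes.

If $p_i(\xi+\imath\eta)=p_{i0}+p_{i1}\xi+p_{i2}\eta$, set

$$P_i=p_{i0}I+p_{i1}H-\imath p_{i2}S$$

This matrix is Hermitian, and $x^*P_ix=p_i(x^*Ax)$ for unit vectors $x$. A complex matrix is determined by its quadratic form. Hence $W(A)\subset E$ implies

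$$P_i\succeq0,\qquad \sum_iP_i=I,\qquad \sum_iz_iP_i=\tau A \tag{5}$$

The $P_i$ need not commute.

Define the isometry $Vx=(P_1^{1/2}x,\dots,P_s^{1/2}x)$ and the normal matrix $N=\operatorname{diag}(z_1I,\dots,z_sI)$. Then $\tau A=V^*NV$, so $\|I-\tau A\|=\|V^*(I-N)V\|\leqslant\sigma$. Therefore

$$\sigma(E)\leqslant\sigma\quad\text{whenever $E$ has a partition with radius $\sigma$} \tag{6}$$

*The dilated NSS (DNSS) iteration method:* Choose positive numbers $\alpha_1,\alpha_2,\dots$ and a starting vector $x^{(0)}$, and put $v_i^{(1)}=(1-z_i/\alpha_1)x^{(0)}$. For $k=1,2,\dots$, form

$$
\begin{aligned}
x^{(k)}&=\frac{\tau}{\alpha_k}\,b+\sum_iP_iv_i^{(k)}\\
v_i^{(k+1)}&=m_{i,k}\bigl(2x^{(k)}-v_i^{(k)}\bigr),\qquad m_{i,k}=\frac{1-z_i/\alpha_{k+1}}{1+z_i/\alpha_k}
\end{aligned} \tag{7}
$$

Since

$$\sum_iP_iv_i=\sum_ip_{i0}v_i+H\sum_ip_{i1}v_i-\imath S\sum_ip_{i2}v_i$$

a step takes one product with $H$ and one with $S$, or equivalently one with $A$ and one with $A^*$. The two products can be done simultaneously. If $x^{(0)}=0$, the first step takes none.

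**Lemma 2.1**
Suppose that (5) holds and that $\operatorname{Re}z_i>0$ for all $i$. Then

$$\|x^{(k)}-x_*\|\leqslant\max_i\Bigl|1-\frac{z_i}{\alpha_1}\Bigr|\ \prod_{j=1}^{k-1}\max_i|m_{i,j}|\ \|x^{(0)}-x_*\|$$

*Proof*
Put $e^{(k)}=x^{(k)}-x_*$ and $y_i^{(k)}=v_i^{(k)}-(1-z_i/\alpha_k)x_*$. By (5),

$$\sum_iP_i(1-z_i/\alpha_k)x_*=x_*-\tau b/\alpha_k$$

Substitution in (7) gives

$$y_i^{(1)}=(1-z_i/\alpha_1)e^{(0)},\qquad e^{(k)}=\sum_iP_iy_i^{(k)},\qquad y_i^{(k+1)}=m_{i,k}\bigl(2e^{(k)}-y_i^{(k)}\bigr)$$

For any vectors $y_i$, with $e=\sum_iP_iy_i$, expansion shows that

$$\sum_i(2e-y_i)^*P_i(2e-y_i)=\sum_iy_i^*P_iy_i$$

and

$$0\leqslant\sum_i(e-y_i)^*P_i(e-y_i)=\sum_iy_i^*P_iy_i-\|e\|^2$$

Hence $Q_k=\sum_i(y_i^{(k)})^*P_iy_i^{(k)}$ satisfies

$$\|e^{(k)}\|^2\leqslant Q_k,\qquad Q_{k+1}\leqslant\max_i|m_{i,k}|^2\,Q_k,\qquad Q_1\leqslant\max_i|1-z_i/\alpha_1|^2\,\|e^{(0)}\|^2$$

These three inequalities prove the lemma. □

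**Theorem 2.1**
Let $E$ have a partition with radius $\sigma=2\rho/(1+\rho^2)$, where $0<\rho<1$. Take

$$\alpha_1=1,\qquad \alpha_{k+1}=1-\frac{\sigma^2}{1+\alpha_k} \tag{8}$$

Then, for every $A$ with $W(A)\subset E$ and every $k\geqslant1$,

$$\|x^{(k)}-x_*\|\leqslant\frac{2\rho^k}{1+\rho^{2k}}\,\|x^{(0)}-x_*\| \tag{9}$$

*Proof*
Write $\rho=e^{-t}$, so that $\sigma=1/\cosh t$. Induction and the addition formulas give

$$\alpha_k=\frac{\tanh t}{\tanh kt}>0,\qquad 1+\alpha_k=\sigma\,\frac{\sinh(k+1)t}{\sinh kt}$$

Let $u=1-z_i$ and $q=1+\alpha_k$. Then $\alpha_{k+1}-z_i=u-\sigma^2/q$ and $\alpha_k+z_i=q-u$. Moreover,

$$|qu-\sigma^2|^2-\sigma^2|q-u|^2=(q^2-\sigma^2)(|u|^2-\sigma^2)\leqslant0$$

It follows that

$$|m_{i,k}|\leqslant\frac{\alpha_k}{\alpha_{k+1}}\cdot\frac{\sigma}{1+\alpha_k}=\frac{\cosh kt}{\cosh(k+1)t}$$

Also $|1-z_i/\alpha_1|\leqslant1/\cosh t$. The product in Lemma 2.1 is therefore at most $1/\cosh kt$, which is the factor in (9). □

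The name of the method has the following origin. For constant $\alpha_k=\alpha$, each step multiplies the vector $(P_i^{1/2}y_i)_i$ by

$$(\alpha I-N)(\alpha I+N)^{-1}(2VV^*-I)$$

The last factor is the limit, as $t\to\infty$, of the Cayley transform of the skew-Hermitian matrix $S_0=\imath t(I-VV^*)$. So (7) is a limiting NSS iteration for $N+S_0$, in which both half-steps have become explicit. With the choice (8), the numbers $2/(1+\alpha_k)$ tend to Young's relaxation parameter $2/(1+\sqrt{1-\sigma^2})$.

## 3. DETERMINATION OF AN OPTIMUM PARTITION

For $0<r<1$ and $\beta=(\beta_0,\beta_1)\in\mathbb C^2$, put

$$\psi_\beta(\zeta)=(1-r\zeta)(\beta_0+\beta_1/\zeta) \tag{10}$$

These are exactly the functions $c_0+c_1\zeta+c_{-1}/\zeta$ that vanish at $1/r$. Call $r$ *admissible* if some $\psi_\beta$ maps the unit circle into $E$.

**Lemma 3.1**
The maximum in (2) exists, lies in $(0,1)$, and is the largest admissible number.

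*Proof*
Every ellipse has the form

$$\mathscr E=\{c_0+c_1\zeta+c_{-1}\bar\zeta:|\zeta|\leqslant1\},\qquad |c_1|\geqslant|c_{-1}|,\quad c_1\neq0$$

The Joukowski map $\psi(\zeta)=c_0+c_1\zeta+c_{-1}/\zeta$ takes $\{|\zeta|>1\}$ conformally onto the complement of $\mathscr E$. If $\mathscr E\subset E$, the two zeros of $\zeta\psi(\zeta)$ therefore have moduli $1/g(\mathscr E)$ and $g(\mathscr E)|c_{-1}/c_1|$. Rotating $\zeta$ makes the first zero positive, so $g(\mathscr E)$ is admissible.

Conversely, let $r$ be admissible. The corresponding $\psi_\beta$ is not constant, because it has a zero and $0\notin E$. One of $\psi_\beta(\zeta)$ and $\psi_\beta(1/\zeta)$ is then a Joukowski map as above. Its ellipse $\mathscr E$ lies in $E$ by convexity. This map vanishes at $1/r$ or at $r$, and in both cases $r\leqslant g(\mathscr E)$.

Admissible numbers exist, since $E$ contains a segment. Take a sequence of them tending to their supremum $\rho$. The coefficients $c_0,c_{\pm1}$ of the corresponding functions are Fourier coefficients of $E$-valued functions, so they are bounded. A limit function $\psi$ maps the circle into $E$ and vanishes at $1/\rho$. Since $\psi(1)\neq0$, we have $\rho<1$, and $\rho$ is admissible. □

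The next theorem is the central step. It shows that inscribed ellipses are the only obstruction to a partition of small radius.

**Theorem 3.1**
With $\rho=\rho(E)$,

$$\sigma(E)=\frac{2\rho}{1+\rho^2}$$

and $E$ has a partition with this radius and at most five terms.

*Proof*
*Step 1: a lower bound for $\sigma(E)$.* By Lemma 3.1, some $\psi(\zeta)=c_0+c_1\zeta+c_{-1}/\zeta$ maps the circle into $E$ and vanishes at $1/\rho$. Let

$$T=\begin{bmatrix}c_0&2c_1\\2c_{-1}&c_0\end{bmatrix}$$

For a unit vector $x$ we have $x^*Tx=c_0+c_1\zeta+c_{-1}\bar\zeta$, where $\zeta=2\bar x_1x_2$ has modulus at most one. Thus $W(T)\subset E$. For $x=(1,1/\rho)^{\mathrm T}$ and $y=(1,\rho)^{\mathrm T}$,

$$y^*Tx=2\psi(1/\rho)=0,\qquad y^*x=2,\qquad \|x\|\,\|y\|=(1+\rho^2)/\rho$$

Hence $\|I-\tau T\|\geqslant2\rho/(1+\rho^2)$ for every $\tau$.

*Step 2: separation.* Fix $r\in(\rho,1)$. For each $\zeta$ on the unit circle and each real affine function $\ell$ that is non-negative on $E$, consider the inequality

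$$\ell(\psi_\beta(\zeta))\geqslant0$$

It is affine in $\beta\in\mathbb C^2=\mathbb R^4$. These inequalities have no common solution, because $r$ is not admissible and $E$ is the intersection of the closed half-planes containing it.

The inequalities given by $\zeta=\pm1$ and the four sides of a square around $E$ confine $\beta$ to a compact set. So some finite subfamily is inconsistent. By Helly's theorem in $\mathbb R^4$, five inequalities suffice. Apply Farkas' lemma and absorb its non-negative multipliers into the functions. We obtain points $\zeta_1,\dots,\zeta_5$ on the circle and functions $\ell_i(\lambda)=a_i+\operatorname{Re}(h_i\lambda)$, non-negative on $E$, such that

$$\sum_i\ell_i(\psi_\beta(\zeta_i))=-1\qquad\forall\beta\in\mathbb C^2$$

As $\psi_\beta$ is complex linear in $\beta$, this means

$$\sum_ia_i=-1,\qquad \sum_ih_i\psi_\beta(\zeta_i)=0\quad\forall\beta \tag{11}$$

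*Step 3: a partition with radius $2r/(1+r^2)$.* Put

$$d_i=|1-r\zeta_i|^2,\qquad w_i=\frac{1+r\zeta_i}{1-r\zeta_i}$$

For $\beta=(1,-r)$ we have $\psi_\beta(\zeta_i)=d_i$, and for $\beta=(1,r)$ we have $\psi_\beta(\zeta_i)=d_i\bar w_i$. So (11) gives $\sum_id_ih_i=0$ and $\sum_id_iw_i\bar h_i=0$. Consequently there are constants $\delta$, $\gamma$ and $\tau'$ with

$$\sum_id_i\ell_i(\lambda)=\delta,\qquad \sum_id_iw_i\ell_i(\lambda)=\gamma+\tau'\lambda \tag{12}$$

In particular, the term in $\bar\lambda$ has cancelled. Since $\gamma=\sum_id_iw_ia_i$ and $\operatorname{Re}(d_iw_i)=1-r^2$, we get

$$\operatorname{Re}\gamma=-(1-r^2)<0$$

Evaluation on $E$ shows that $\delta\geqslant0$. If $\delta=0$, all the $\ell_i$ vanish on $E$. Then $\gamma+\tau'\lambda$ vanishes at two distinct points, which contradicts $\gamma\neq0$. So $\delta>0$.

The $w_i$ lie on the circle with centre $M=(1+r^2)/(1-r^2)$ and radius $2r/(1-r^2)$. Define

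$$p_i=\frac{d_i\ell_i}{\delta},\qquad z_i=\frac{w_i-\gamma/\delta}{M-\gamma/\delta},\qquad \tau=\frac{\tau'/\delta}{M-\gamma/\delta}$$

Then (4) follows from (12). As $|M-\gamma/\delta|\geqslant M$, we also have $|1-z_i|\leqslant2r/(1+r^2)$.

*Step 4: the limit.* Let $r\downarrow\rho$. The restrictions of the $p_i$ to $E$ belong to a finite-dimensional space and take values in $[0,1]$. The nodes are bounded, and so is $\tau$, because $|\tau\lambda|\leqslant2$ on $E$. Pass to a convergent subsequence and extend the limit functions affinely to $\mathbb C$. This gives a five-term partition with radius $2\rho/(1+\rho^2)$. Step 1 and (6) complete the proof. □

Theorems 2.1 and 3.1 together give the main upper bound.

**Corollary 3.1**
For every $E$ there is a DNSS iteration with $s\leqslant5$, whose scalar coefficients depend only on $E$, that satisfies (9) with $\rho=\rho(E)$ for all matrices $A$ of any order with $W(A)\subset E$.

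For a polygon $E=\{\ell_1\geqslant0,\dots,\ell_m\geqslant0\}$ with interior points, the coefficients come from a small convex problem. One seeks $t_j\geqslant0$ and $u_j,\tau\in\mathbb C$ with

$$|u_j|\leqslant\sigma t_j,\qquad \sum_jt_j\ell_j(\lambda)=1,\qquad \sum_ju_j\ell_j(\lambda)=1-\tau\lambda$$

and takes $p_j=t_j\ell_j$ and $z_j=1-u_j/t_j$ for $t_j>0$. Every affine function that is non-negative on $E$ is a non-negative combination of the $\ell_j$. Hence this second-order cone problem is feasible at $\sigma=\sigma(E)$, and it yields an optimal partition with at most one term per side. Each side requires only a bound on an extreme eigenvalue of a Hermitian matrix $H\cos\varphi-\imath S\sin\varphi$.

## 4. THE LOWER BOUND

Consider any algorithm that knows $E$ and $b$ and learns about $A$ in rounds. In a round it submits a list of vectors $v$ and receives $Av$ and $A^*v$ for each of them. The lists and the output may be arbitrary measurable functions of $b$, a random seed and the earlier replies. Storage and other arithmetic are unrestricted. In this model, DNSS with $x^{(0)}=0$ produces $x^{(k)}$ in $k-1$ rounds.

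**Theorem 4.1**
For each $n$ there is a distribution of pairs $(A,b)$, with $A$ normal and $W(A)\subset E$, that has the following property. Fix $k\geqslant1$ and $\varepsilon>0$. If an algorithm uses $k-1$ rounds and submits at most $m=o(n)$ vectors in all, then its output $\hat x$ satisfies

$$\operatorname{Prob}\bigl\{\|\hat x-x_*\|\geqslant(\rho(E)^k-\varepsilon)\|x_*\|\bigr\}\to1\qquad(n\to\infty)$$

*Proof*
Let $\rho=\rho(E)$, and take $\beta$ from Lemma 3.1 for $r=\rho$. Let $U$ be a Haar distributed unitary matrix and $w_0$ a fixed unit vector. Put $w_j=U^jw_0$ and

$$A=(I-\rho U)(\beta_0I+\beta_1U^*),\qquad b=(\beta_0I+\beta_1U^*)w_0 \tag{13}$$

Then $A$ is normal with spectrum in $E$, so $W(A)\subset E$. The solution is

$$x_*=(I-\rho U)^{-1}w_0=\sum_{j\geqslant0}\rho^jw_j,\qquad \|x_*\|\geqslant\tfrac12$$

We fix the seed and reveal more than the algorithm asks for. In round $0$ we submit $w_0$ to $U^*$, which determines $b$. In round $j\geqslant1$ we first submit the current list to $U^*$. We then submit the same list, together with $w_{j-1}$, to $U$. The replies determine the requested products with $A$ and $A^*$, and also $w_j$.

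After round $k-1$ the vector

$$y=\hat x-\sum_{j<k}\rho^jw_j$$

is known. We continue up to a fixed round $L\geqslant k$, with the list $\{y\}$ in round $k$ and empty lists afterwards.

At any stage, let $D$ be the span of the vectors submitted to $U$ and of the replies from $U^*$. The matrix $U$ is known on $D$. The history is unchanged if $U$ is replaced by $UZ$, where $Z$ is unitary and fixes $D$ pointwise. By invariance of Haar measure, given the history, the restriction of $U$ to $D^\perp$ is a uniformly distributed isometry onto $(UD)^\perp$.

Let $D_j$ be the space $D$ after round $j$, and let $\Pi_j$ be the orthogonal projector onto it. Its dimension is at most $d=2m+L+3$. For $n>d$, put

$$\nu=\sqrt{d/(n-d)},\qquad \delta_j=\bigl(\mathbb E\|\Pi_jw_j\|^2\bigr)^{1/2}$$

We claim that

$$\delta_j\leqslant(2j+1)\nu,\qquad 0\leqslant j\leqslant L \tag{14}$$

The vector $U^*w_0$ is uniform on the unit sphere, so $\delta_0=n^{-1/2}\leqslant\nu$.

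In round $j$, let $D'$ be the space after the replies from $U^*$, with projector $\Pi'$. Given the earlier rounds, $D'\ominus D_{j-1}$ is a uniformly distributed subspace of $D_{j-1}^\perp$ of dimension at most $d$, while $w_{j-1}$ is fixed. Therefore

$$\mathbb E\|\Pi'w_{j-1}\|^2\leqslant\delta_{j-1}^2+\nu^2$$

At this moment $D_j$ is already determined, since it is spanned by $D'$, the list and $w_{j-1}$. Now

$$w_j=U\Pi'w_{j-1}+U(I-\Pi')w_{j-1}$$

Conditionally, the second term is uniform on a sphere of radius at most one in a space of dimension at least $n-d$. Its projection on $D_j$ thus has mean square at most $\nu^2$. Hence $\delta_j\leqslant\delta_{j-1}+2\nu$, which proves (14).

Let $f=\sum_{j\geqslant k}\rho^jw_j=\rho^kU^kx_*$, and let $\Pi$ project onto the span of $y$. Since $y\in D_j$ for $k\leqslant j\leqslant L$,

$$\mathbb E\|\Pi f\|\leqslant\nu\sum_{j\geqslant0}(2j+1)\rho^j+\frac{\rho^{L+1}}{1-\rho}$$

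This bound does not depend on the seed. Letting $n\to\infty$ and then $L\to\infty$ shows that $\mathbb E\|\Pi f\|\to0$. Finally,

$$\|x_*-\hat x\|=\|f-y\|\geqslant\|(I-\Pi)f\|\geqslant\rho^k\|x_*\|-\|\Pi f\|$$

and Markov's inequality gives the result. □

We can now compare the optimal factor with that of GMRES.

**Corollary 4.1**
We have $\rho(E)\leqslant g(E)\leqslant\sigma(E)$. The first inequality is an equality if and only if $E$ is an ellipse.

*Proof*
If $E_1\subset E_2$, the Schwarz lemma applied to $\Phi_{E_1}\circ\Phi_{E_2}^{-1}$ gives $g(E_1)\leqslant g(E_2)$, with equality only if $E_1=E_2$. Apply this to an extremal ellipse in (2), and to the disc $\{|1-\tau\lambda|\leqslant\sigma(E)\}$ given by an optimal partition. This disc contains $E$, and its value of $g$ is $\sigma(E)$. □

The same number governs the decay of inverses. The Hermitian case is due to Demko *et al.* [22]. Bounds based on Faber polynomials, as in [23], have the rate $g(E)$.

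**Corollary 4.2**
Let $W(A)\subset E$, and let $d(i,j)$ be the distance in the undirected graph of $A$. Then

$$|(A^{-1})_{ij}|\leqslant\frac{2\,\rho(E)^{d(i,j)}}{\operatorname{dist}(0,E)}$$

No bound $Cr^{d(i,j)}$ with $r<\rho(E)$ holds for the whole class.

*Proof*
We have $\|A^{-1}\|\leqslant1/\operatorname{dist}(0,E)$, which settles the case $i=j$. Run DNSS with $x^{(0)}=0$ and $b$ the $j$th coordinate vector. Then $x^{(k)}$ vanishes at all indices at distance at least $k$ from $j$. Apply (9) with $k=d(i,j)$.

For sharpness, take $U$ in (13) to be the cyclic shift on the indices $0,\dots,n-1$, and $w_0$ the coordinate vector of index $0$. The $i$th entry of $x_*$ is

$$\frac{\rho^i}{1-\rho^n}=\beta_0(A^{-1})_{i,0}+\beta_1(A^{-1})_{i,n-1}$$

For $i<n/2$ both graph distances are at least $i$. Letting $n$ and $i$ grow excludes every $r<\rho$. □

## 5. THE SOR FORM

For two-cyclic systems, SOR saves half the work of the corresponding second-order iteration [4]. The same saving is possible here. Let

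$$A=I-J,\qquad J=\begin{bmatrix}0&B\\C&0\end{bmatrix},\qquad b=\begin{bmatrix}f\\f'\end{bmatrix}$$

The doubled NSS system of [2] has this form after block diagonal scaling. Assume that $W(J)\subset F$, where $F=-F$ is compact and convex, $F\neq\{0\}$ and $1\notin F$. The symmetry is natural, since $W(J)=-W(J)$. Put $E=1-F$ and $\rho=\rho(E)$.

**Lemma 5.1**
There are $\tau\in\mathbb C$ and, for $i=1,2,3$, numbers $t_i\geqslant0$ and $h_i,m_i\in\mathbb C$ with $\sum_it_i=1$ and $|m_i|=\rho$, such that for all $\mu\in F$

$$|\operatorname{Re}(h_i\mu)|\leqslant t_i,\qquad \sum_i\frac{t_i(1+m_i^2)-2m_i\operatorname{Re}(h_i\mu)}{1-m_i^2}=\tau(1-\mu) \tag{15}$$

*Proof*
Fix $r\in(\rho,1)$. For $\beta\in\mathbb C$, put $\mu_\beta(\zeta)=r\zeta+\beta(1/\zeta-r^2\zeta)$. The function $1-\mu_\beta$ vanishes at $1/r$. By Lemma 3.1, no $\mu_\beta$ maps the circle into $F$.

We repeat Step 2 of the proof of Theorem 3.1, now in $\mathbb R^2$. It gives three points $\zeta_i$ on the circle and three inequalities $\operatorname{Re}(h_i\mu)\leqslant t_i$, valid on $F$, with

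$$\sum_ih_i(\bar\zeta_i-r^2\zeta_i)=0,\qquad \sum_it_i<r\operatorname{Re}\sum_ih_i\zeta_i \tag{16}$$

By symmetry, $|\operatorname{Re}(h_i\mu)|\leqslant t_i$ on $F$.

Put $m_i=r\zeta_i$ and $d_i=|1-m_i^2|^2$, and multiply the $i$th term of the sum in (15) by $d_i$. The resulting sum is

$$\sum_it_i(1+m_i^2)(1-\bar m_i^2)-r\sum_i(\zeta_i-r^2\bar\zeta_i)(h_i\mu+\bar h_i\bar\mu)$$

By (16), it equals $\tau(1-\mu)+\gamma$, where

$$\tau=r(1-r^4)\sum_ih_i\zeta_i,\qquad \operatorname{Re}\gamma=(1-r^4)\sum_it_i-\operatorname{Re}\tau<0$$

The number $\delta=\sum_id_it_i$ is positive. Otherwise the sum would vanish on $F$, forcing $\tau=\gamma=0$.

Multiply $(t_i,h_i)$ by $d_i/\delta$, and divide $\tau$ and $\gamma$ by $\delta$. Now $\sum_it_i=1$, so the functions $\operatorname{Re}(h_i\mu)$ and $\tau(1-\mu)+\gamma$ stay bounded on $F$ as $r\downarrow\rho$. Passing to a limit gives (15) with an additional constant $\gamma$ on the right, where $\operatorname{Re}\gamma\leqslant0$.

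It remains to show that $\gamma=0$. Define

$$p_{i\pm}=\tfrac12\bigl(t_i\pm\operatorname{Re}(h_i\mu)\bigr),\qquad w_{i\pm}=\frac{1\mp m_i}{1\pm m_i} \tag{17}$$

As functions of $\lambda=1-\mu\in E$, the six $p_{i\pm}$ are non-negative and sum to one. The sum in (15) is $\sum w_{i\pm}p_{i\pm}$, so

$$\sum(w_{i\pm}-\gamma)p_{i\pm}=\tau\lambda$$

The $w_{i\pm}$ lie on the circle with centre $M=(1+\rho^2)/(1-\rho^2)$ and radius $\sigma(E)M$. If $\gamma\neq0$, then $|M-\gamma|>M$. Division by $M-\gamma$ would give a partition with radius less than $\sigma(E)$, contrary to (6). □

Put $K_i=\frac12(h_iB+\bar h_iC^*)$.

*The dilated SOR iteration method:* Start with $u_i=0$ and $u_i'=0$ for $i=1,2,3$. One sweep performs, in this order, the updates

$$
\begin{aligned}
x&\leftarrow\tau f+\sum_i\bigl(m_iK_iu_i'-t_im_i^2u_i\bigr),& u_i&\leftarrow2x+m_i^2u_i\\
x'&\leftarrow\tau f'+\sum_i\bigl(m_iK_i^*u_i-t_im_i^2u_i'\bigr),& u_i'&\leftarrow2x'+m_i^2u_i'
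\end{aligned}
$$

A sweep takes one product with each of $B$, $C$, $B^*$ and $C^*$.

**Theorem 5.1**
Under the assumptions of this section, after $k$ sweeps

$$\left\|\begin{bmatrix}x\\x'\end{bmatrix}-x_*\right\|\leqslant\frac{3\rho^{2k-1}}{1-\rho}\,\|x_*\|$$

The lower bound of Theorem 4.1 remains valid for two-cyclic matrices with $W(J)\subset F$. Hence $\rho^2$ is the optimal worst-case factor for a sweep of two rounds.

*Proof*
Let $\mathscr K_i=\frac12(h_iJ+\bar h_iJ^*)$. Its diagonal blocks vanish, and its off-diagonal blocks are $K_i$ and $K_i^*$. By (15), the matrices $P_{i\pm}=\frac12(t_iI\pm\mathscr K_i)$ and the nodes $w_{i\pm}$ of (17) satisfy (5). These nodes have positive real parts.

Run (7) with $\alpha_j=1$ and $x^{(0)}=0$. The multipliers are $\pm m_i$, and $|1-w_{i\pm}|\leqslant2\rho/(1-\rho)$. Lemma 2.1 gives

$$\|x^{(j)}-x_*\|\leqslant\frac{2\rho^j}{1-\rho}\|x_*\| \tag{18}$$

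Define $u_i^{(-1)}=u_i^{(0)}=0$ and $u_i^{(j)}=2x^{(j)}+m_i^2u_i^{(j-2)}$. By induction,

$$v_{i\pm}^{(j)}=\pm m_iu_i^{(j-1)}-m_i^2u_i^{(j-2)}$$

and therefore

$$x^{(j)}=\tau b+\sum_i\bigl(m_i\mathscr K_iu_i^{(j-1)}-t_im_i^2u_i^{(j-2)}\bigr)$$

The first blocks for odd $j$ and the second blocks for even $j$ form a closed recurrence, which is the stated sweep. Applying (18) with $j=2k-1$ and $j=2k$ proves the error bound.

For the lower bound, take $(A_0,b_0)$ from Theorem 4.1, and set $B=C=I-A_0$ and $f=f'=b_0$. Then $J$ is normal with spectrum in $F$, and both blocks of the solution equal $A_0^{-1}b_0$. A round for this system can be simulated by one round for $A_0$, so Theorem 4.1 applies to each block of the output. □

If $J$ is Hermitian and $F$ is a real interval, one term suffices. The vectors $u_1,u_1'$ are then a fixed multiple of the classical SOR iterates with $\omega=1+\rho^2$.

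## 6. TWO EXAMPLES

Let $0<\gamma_{\min}<\gamma_{\max}$ bound the eigenvalues of $H$, and put $\kappa=\gamma_{\max}/\gamma_{\min}$. The condition $\|H^{-1/2}SH^{-1/2}\|\leqslant\tan\theta$ places $W(A)$ in a truncated sector. The condition $\|S\|\leqslant\eta_{\max}$ places it in a rectangle.

**Theorem 6.1**
We have $\rho(E)=(K-1)/(K+1)$ with the following values of $K$.

(a) If $E=\{\xi+\imath\eta:\gamma_{\min}\leqslant\xi\leqslant\gamma_{\max},\ |\eta|\leqslant\xi\tan\theta\}$ with $0\leqslant\theta<\pi/2$, then

$$K=\sqrt{\kappa\,\frac{1+\sin\theta}{1-\sin\theta}}$$

(b) If $E=[\gamma_{\min},\gamma_{\max}]\times[-\eta_{\max},\eta_{\max}]$, then

$$K=\frac{\eta_{\max}}{\gamma_{\min}}+\sqrt{\frac{\eta_{\max}^2}{\gamma_{\min}^2}+\kappa}$$

*Proof*
Both sets are symmetric about the real axis. If $\psi_\beta$ maps the circle into $E$, then so does $\psi_{\bar\beta}$, and hence so does their average. We may therefore take $\beta$ real in Lemma 3.1. So it suffices to consider ellipses centred on the real axis whose axes are parallel to the coordinate axes.

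Let such an ellipse have real section $[\xi_1,\xi_2]$ and vertical semiaxis $h$. Its Joukowski map is

$$\frac{\xi_1+\xi_2}{2}-\frac{\xi_2-\xi_1}{4}\Bigl(\zeta+\frac1\zeta\Bigr)-\frac h2\Bigl(\zeta-\frac1\zeta\Bigr)$$

This vanishes at $\zeta=(K+1)/(K-1)>1$ exactly when $\xi_1K^2-2hK-\xi_2=0$, that is, when

$$K=h/\xi_1+\sqrt{h^2/\xi_1^2+\xi_2/\xi_1}$$

The constraints are $\gamma_{\min}\leqslant\xi_1\leqslant\xi_2\leqslant\gamma_{\max}$, together with $h\leqslant\sqrt{\xi_1\xi_2}\tan\theta$ in (a) and $h\leqslant\eta_{\max}$ in (b). In both cases $K$ is largest when $\xi_1=\gamma_{\min}$, $\xi_2=\gamma_{\max}$ and $h$ is maximal. □

For the sector an optimal partition is explicit. Put

$$\sigma=\frac{K^2-1}{K^2+1},\qquad \tau=\frac{(1-\sigma)(1+\sin\theta)}{\gamma_{\min}}$$

Substitution shows that the entries of Table I satisfy (4).

Table I. An optimal partition of the truncated sector.

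| $i$ | $p_i(\xi+\imath\eta)$ | $z_i$ |
|---|---|---|
| 1 | $(1-\sigma)(\xi-\gamma_{\min})/(2\sigma\gamma_{\min})$ | $1+\sigma$ |
| 2 | $(1+\sigma)(\gamma_{\max}-\xi)/(2\sigma\gamma_{\max})$ | $1-\sigma$ |
| 3, 4 | $\tau(\xi\tan\theta\pm\eta)/(2\sigma\cos\theta)$ | $1-\sigma\sin\theta\pm\imath\sigma\cos\theta$ |

Every positive definite matrix has its field of values in such a sector. For it, DNSS satisfies the familiar Chebyshev bound with $\kappa$ replaced by $\kappa(1+\sin\theta)/(1-\sin\theta)$. For fixed $\theta$ this means $O(\sqrt\kappa)$ steps per digit. The same order is suggested by nesting conjugate gradients inside Widlund's method [24]. Here it is obtained without inner iterations and with the optimal constant.

Full GMRES does not attain this order in the worst case. Fix $0<\theta<\pi/2$. The sector contains a triangle with vertex $\gamma_{\min}$, opening $2\theta$ and height $\gamma_{\max}-\gamma_{\min}$. After scaling this triangle to unit height, the origin is at distance $1/(\kappa-1)$ from the vertex. The Schwarz–Christoffel formula at that corner, and the monotonicity of $g$, give

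$$\log\bigl(1/g(E)\bigr)\leqslant C_\theta\,\kappa^{-\pi/(2\pi-2\theta)},\qquad\kappa\geqslant2$$

So GMRES needs at least of the order of $\kappa^{\pi/(2\pi-2\theta)}$ steps per digit in the worst case. The exponent is $2/3$ for $\theta=\pi/4$, and it tends to $1$ as $\theta\to\pi/2$.

Finally, let $F=[-a,a]\times[-h,h]$ with $0<a<1$ in Section 5. Theorem 6.1(b) gives the factor

$$\rho^2=\left(\frac{a+h}{1+\sqrt{1+h^2-a^2}}\right)^2$$

per sweep. This is Young's formula, quoted as (13) in [2], evaluated at the ellipse inscribed in the rectangle. Classical SOR must use an ellipse through the corners.

## 7. CONCLUDING REMARKS

For every convex bound on the field of values that excludes the origin, we have determined the optimal worst-case rate per round of products with $H$ and $S$. It is the Chebyshev factor of the worst inscribed ellipse, and a recurrence with five auxiliary vectors attains it. For any Hermitian positive definite preconditioner $G$, such as $\alpha I+H$, the results apply to $G^{-1/2}AG^{-1/2}$ at the cost of one solve with $G$ per step.

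The results have the following limits.

- The set $E$ must be known in advance, as for SOR and Chebyshev iteration.
- The hypothesis concerns the field of values. For non-normal matrices this is stronger than the eigenvalue hypothesis of classical SOR theory.
- Optimality refers to the worst case over the class. GMRES can be faster on a particular matrix.
- A DNSS step contains two products, so the optimal number of individual products is determined only up to an asymptotic factor of two.
- Rounding errors have not been analysed, and no numerical experiments are reported.
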